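\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amssymb, amsmath, amsthm, bm, cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Wr}{Wr}
\DeclareMathOperator{\sn}{sn}

\title{On the Capacity Loss of Square-Law Detection\\ in Arbitrary Analytic Signal Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In any $n$-dimensional space of complex-valued analytic waveforms on an
interval, at most $2^{n-1}$ waveforms, counted up to a constant phase, have
the same intensity. For every channel with output in such a space, square-law
detection therefore loses less than one bit per dimension against a receiver
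that sees the waveform up to a constant phase. All cases of equality in the
count are determined; they come from rational and elliptic functions. If the
intensity is only integrated over $2n-1$ time slots, and the ambiguity is
finite almost everywhere, then the largest possible loss for outputs with a
density is exactly $\log_2\binom{2n-2}{n-1}$ bits, which is asymptotically
two bits per dimension.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

\IEEEPARstart{A}{photodiode} responds to the intensity $|y(t)|^2$ of a
complex-valued waveform $y(t)$. The information lost by such square-law
detection (SLD) is bounded by the logarithm of the number of waveforms that
share an intensity.

For sums of $n$ consecutive harmonics this number is classical. Waveforms of
equal intensity are related by reflecting zeros of a polynomial in the unit
circle, so there are at most $2^{n-1}$ of them up to a constant
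phase~\cite{walther,beinert}. Mecozzi and Shtaif~\cite{mecozzi} deduced that
SLD of bandlimited signals loses at most one bit per dimension. Tasbihi and
Kschischang~\cite{tasbihi} obtained the same gap for time-limited signals,
whose information rates they define through truncated Fourier series.

A time-limited signal, however, has no preferred basis. It can equally well be
expanded in prolate spheroidal functions, in Legendre polynomials, in the
singular functions of the channel, or in subcarriers that are not adjacent.
Reflecting zeros does not settle these cases, because a waveform in an
$n$-dimensional space may have far more than $n$ complex zeros, even infinitely
many. Is the one-bit gap a property of the square law, or of the Fourier basis?

We show that the gap holds in every basis of analytic functions, because the
count $2^{n-1}$ does (Theorems~\ref{thm:count} and~\ref{thm:sld}). We also
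find all cases in which the count is attained
(Theorem~\ref{thm:classification}). Besides the classical example, there is a
family built from elliptic functions and a second rational family, and there
are no others.

For consecutive harmonics, observing the intensity is the same as integrating
it over $2n-1$ equal time slots. In other bases this integrate-and-dump
receiver, a version of which is used in~\cite{tukey}, is a second natural
extension of the model, and for it the answer is different. When the ambiguity
is finite almost everywhere, the sharp almost-everywhere count is
$\binom{2n-2}{n-1}$, and the worst-case loss tends to two bits per dimension
(Theorems~\ref{thm:slots} and~\ref{thm:id}).

We know of two earlier ways to count beyond consecutive harmonics. For integer
frequencies in an interval of length $L$, reflecting zeros gives $2^L$, however
small $n$ is. The degree of the variety of rank-one matrices gives
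$\binom{2n-2}{n-1}$ for isolated solutions of the complexified equations; this
bound is known from linkages~\cite{borcea} and biunimodular
sequences~\cite{haagerup}. Our results replace it by $2^{n-1}$ for the first
receiver, and show that actual waveforms attain it for the second. Uniqueness
is known for almost all sparse signals whose support is not equally
spaced~\cite{jaganathan}. A bound for arbitrary channels must also cover the
exceptional signals.

Our main tool is a pair of conjugate valuations. Grasegger, Legersk\'y and
Schicho~\cite{grasegger} used valuations to divide the bars of a moving planar
linkage, which are functions of constant modulus, into two classes. Here we
track how the dimension falls under such a division. The two-bit example rests
on the reality theorem of Eremenko and Gabrielov~\cite{eremenko}, in the
transversal form due to Mukhin, Tarasov and Varchenko~\cite{mtv}.

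Sec.~\ref{sec:setup} describes the receivers. Sec.~\ref{sec:valuations} counts
waveforms of equal intensity, and Sec.~\ref{sec:wronskians} counts waveforms
with equal slot energies. Sec.~\ref{sec:capacity} turns the counts into
capacity bounds, and Sec.~\ref{sec:discussion} examines the hypotheses.

Logarithms are to base $2$. The complex conjugate of $f$ is $f^\ast$, the
conjugate transpose of $\bm z$ is $\bm z^\dagger$, and $\PP^m$ is complex
projective space. A function on $(0,1)$ is \emph{analytic} if its real and
imaginary parts are real-analytic. Such functions form an integral domain. We
write $\K$ for its field of quotients, which is closed under conjugation.
Finally,
\[N_n\triangleq\binom{2n-2}{n-1}.\]

\section{Problem Setup}
\label{sec:setup}

A channel has an input $x$, whose distribution is chosen from some admissible
set. Its output $y$ lies in an $n$-dimensional complex subspace $V$ of
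$\mathcal L^2[0,1)$, where $n\geq2$. One may think of $y$ as the received
waveform truncated to the first $n$ terms of an orthonormal expansion. As in
the truncated system of~\cite{tasbihi}, the truncation precedes the detector.
We call $V$ \emph{analytic} if its elements are analytic on $(0,1)$.

The \emph{phase class} of $y$ is $[y]\triangleq\{e^{i\theta}y:\theta\in\R\}$,
and its \emph{intensity} is $s\triangleq|y|^2$. Its \emph{slot energies} are
\begin{equation}
q_\ell(y)\triangleq\int_{\ell/(2n-1)}^{(\ell+1)/(2n-1)}|y(t)|^2\,dt,
\qquad \ell=0,\ldots,2n-2,
\label{eq:slots}
\end{equation}
and they form a vector $\bm q$. In the list $y,[y],s,\bm q$, each entry is a
function of the one before it. The corresponding capacities per dimension are
\[
C_{\rm coh}\triangleq\sup\frac{I(x;y)}n,\quad
C_{\rm ph}\triangleq\sup\frac{I(x;[y])}n,\quad
C_{\rm sld}\triangleq\sup\frac{I(x;s)}n,\quad
C_{\rm id}\triangleq\sup\frac{I(x;\bm q)}n,
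\]
with suprema over the admissible input distributions. The benchmark is
$C_{\rm ph}$ in~\cite{mecozzi} and $C_{\rm coh}$ in~\cite{tasbihi}. We treat
both.

If $V$ is spanned by $n$ consecutive harmonics, then $s$ has $2n-1$ Fourier
coefficients. The vector $\bm q$ is obtained by multiplying them by nonzero
constants and applying a discrete Fourier transform. Thus
$C_{\rm id}=C_{\rm sld}$ in that case.

\section{On Valuations}
\label{sec:valuations}

A \emph{family} is a finite nonempty set $S$ of nonzero, pairwise
nonproportional elements of $\K$ for which $yy^\ast$ is the same for all
$y\in S$. Its \emph{rank} is the dimension of its complex span. Analytic
waveforms with the same nonzero intensity, taken from finitely many distinct
phase classes, form a family.

Let $F_S$ be the field generated over $\C$ by the ratios of members of $S$. It
is closed under conjugation, since $(y/y')^\ast=y'/y$. Dividing $S$ by one of
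its members changes neither its rank nor $F_S$. We may therefore assume that
$1\in S$, and then $S\subset F_S$ and $y^\ast=1/y$ for $y\in S$.

A \emph{valuation} of a field $F\supseteq\C$ will mean a homomorphism
$v:F^\times\to\mathbb Z$ that vanishes on $\C^\times$ and satisfies
$v(f+g)\geq\min(v(f),v(g))$, where $v(0)=\infty$. If the terms of a sum have
distinct values, then the value of the sum is the least of them. We need the
following standard existence statement.
\begin{quote}
(V) If $F$ is finitely generated over $\C$ and $f_1,\ldots,f_p$ is a
transcendence basis, then some valuation of $F$ is positive at $f_1$ and
vanishes at $f_2,\ldots,f_p$.
\end{quote}
To obtain it, extend the $f_1$-adic valuation of $\C(f_1,\ldots,f_p)$ to the
finite extension $F$ and rescale.

A valuation $v$ of $F_S$ divides $S$ into \emph{levels}: $y$ and $y'$ lie in
the same level when $v(y/y')=0$.

\subsection{The Number of Waveforms}

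The following lemma says that each additional level lowers the rank of every
level.

\begin{lemma}
\label{lem:levels}
If a valuation divides a family of rank $n$ into $k$ levels, then each level
has rank at most $n-k+1$.
\end{lemma}

\begin{proof}
Let $1\in S$, let $v$ be the valuation, and put
$v^\ast(f)\triangleq v(f^\ast)$. This is also a valuation, and
$v^\ast(y)=-v(y)$ for $y\in S$. Let $U$ be the span of the level on which
$v=\mu$. Every $f\in U$ satisfies
\begin{equation}
v(f)\geq\mu,\qquad v^\ast(f)\geq-\mu.
\label{eq:twosided}
\end{equation}
Choose one member $y_j$ from each of the other $k-1$ levels, and let
$\mu_j=v(y_j)$. If $f=\sum_j\gamma_jy_j$ with complex coefficients that are
not all zero, then
\[
v(f)=\min_{\gamma_j\neq0}\mu_j,\qquad
v^\ast(f)=-\max_{\gamma_j\neq0}\mu_j.
\]
For such an $f$, (\ref{eq:twosided}) would force $\mu_j=\mu$ whenever
$\gamma_j\neq0$, which is false. Hence the $y_j$ are linearly independent
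modulo $U$, and $\dim U+k-1\leq n$.
\end{proof}

\begin{theorem}
\label{thm:count}
A family of rank $n$ has at most $2^{n-1}$ members. In particular, in an
analytic space of dimension $n$, at most $2^{n-1}$ phase classes have any given
intensity.
\end{theorem}

\begin{proof}
We use induction on $n$. The claim is clear if $|S|=1$, which covers $n=1$.
Otherwise some ratio of members is nonconstant, hence transcendental over
$\C$. By (V), some valuation has $k\geq2$ levels. Lemma~\ref{lem:levels} and
the induction hypothesis give
\begin{equation}
|S|\leq k\,2^{n-k}\leq2^{n-1}.
\label{eq:count}
\end{equation}
For the second assertion, apply this to any finite set of phase classes with
the given nonzero intensity. The zero intensity has only one class.
\end{proof}

\subsection{The Case of Equality}

Call a family of rank $n$ \emph{extremal} if it has $2^{n-1}$ members.

\begin{lemma}
\label{lem:halves}
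Let $S$ be extremal of rank $n$. A valuation of $F_S$ either has one level, or
has two levels that are both extremal of rank $n-1$. If $n\geq2$, then $F_S$
has transcendence degree one.
\end{lemma}

\begin{proof}
The second inequality in (\ref{eq:count}) is strict for $k\geq3$. For $k=2$,
both levels must have $2^{n-2}$ members, and hence rank $n-1$. Now let
$1\in S$, and suppose that two members $u,u'$ are algebraically independent.
Apply (V) with $f_1=u$ and $f_2=u'/u^2$. The resulting valuation takes three
distinct values on $1,u,u'$, a contradiction.
\end{proof}

For the rest of this subsection, $S$ is extremal of rank $n\geq2$ and contains
$1$. By Lemma~\ref{lem:halves}, $F_S$ is the field of meromorphic functions on
a compact Riemann surface $X$. Conjugation defines an antiholomorphic
involution $P\mapsto\bar P$ of $X$ through $\ord_{\bar P}f=\ord_Pf^\ast$.

For finitely many $P\in X$, the valuation $\ord_P$ divides $S$ into two
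halves. We call the resulting unordered partitions \emph{cuts}, and number the
distinct cuts $a=1,\ldots,r$. Describe cut $a$ by a function
$\chi_a:S\to\{\pm1\}$ with $\chi_a(1)=-1$. Let $E_a^\pm$ be the divisor formed
by the points that make cut $a$ and have the larger order on the half
$\chi_a=\pm1$. The multiplicity of each point is the difference between the
two orders. The involution exchanges $E_a^+$ and $E_a^-$, so they have a common
degree $e_a\geq1$, the \emph{degree} of the cut. By construction,
\begin{equation}
\dv y=\sum_{a:\,\chi_a(y)=1}\left(E_a^+-E_a^-\right),\qquad y\in S.
\label{eq:divisor}
\end{equation}
Distinct members therefore have distinct \emph{sign vectors}
$(\chi_1(y),\ldots,\chi_r(y))$, and so $r\geq n-1$.

A basis of $\spn S$ maps $X$ to a curve in $\PP^{n-1}$. The map is birational,
because $S$ generates $F_S$. The effective divisors $\dv y+\sum_aE_a^-$,
$y\in S$, have no common point. Hence the curve has degree
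\begin{equation}
d=e_1+\cdots+e_r.
\label{eq:degree}
\end{equation}

Write $\langle\cdot\rangle$ for the average over $S$. Three distinct cuts
$a,b,c$ form a \emph{triangle} if $\chi_a\chi_b\chi_c$ is constant. A cut is
\emph{free} if changing its sign preserves the set of sign vectors.

\begin{lemma}
\label{lem:cuts}
The cuts have the following properties.
\begin{enumerate}
\item[(a)] For distinct cuts, $\langle\chi_a\chi_b\rangle=0$ and
$\langle\chi_a\chi_b\chi_c\rangle\in\{0,\pm1\}$.
\item[(b)] Let $n\geq3$, and let $T$ be a half of cut $a$. The cuts of $T$ are
the restrictions of the cuts $b\neq a$. Distinct cuts $b,c$ have the same
restriction exactly when $a,b,c$ form a triangle. For a cut of $T$ of degree
$e$, the degrees of the cuts of $S$ that restrict to it add up to
$[F_S:F_T]\,e$.
\item[(c)] If some cut is free, then $r=n-1$ and every $e_a$ is $1$. If
$r=n-1$, then every cut is free.
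\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $\chi_b$ were constant on a half of cut $a$, the two cuts would
coincide. By Lemma~\ref{lem:halves}, $\chi_b$ therefore divides each half into
two extremal quarters, and $\langle\chi_a\chi_b\rangle=0$. The average of
$\chi_c$ over the quarter $\chi_a=\chi_b=1$ is
$\langle(1+\chi_a)(1+\chi_b)\chi_c\rangle=\langle\chi_a\chi_b\chi_c\rangle$.
By Lemma~\ref{lem:halves} again, this is $0$ or $\pm1$.

(b) The inclusion $F_T\subseteq F_S$ gives a surjective map $\pi:X\to X_T$ of
Riemann surfaces, of degree $[F_S:F_T]$. On $F_T$, the valuation $\ord_P$ is
$\ord_{\pi(P)}$ times the ramification index. This proves the first assertion.
It also shows that either divisor of a cut of $T$ pulls back to a sum
containing one of $E_b^+,E_b^-$ for each $b$ that restricts to that cut. Taking
degrees proves the third assertion. The second holds because the average of
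$\chi_b\chi_c$ over $T$ is $\pm\langle\chi_a\chi_b\chi_c\rangle$.

(c) Let $a$ be free, and let $U$ be the span of the half $\chi_a=-1$. By
(\ref{eq:divisor}), the other half spans $wU$, where $w$ is a function with
divisor $E_a^+-E_a^-$. Thus $\dim(U+wU)=\dim U+1$.

Any nonzero finite-dimensional space $U$ with this property has a basis
$g,gw,\ldots,gw^{p-1}$, where $p=\dim U$. We recall the standard argument
(cf.~\cite{bachoc}). The case $p=1$ is clear. For $p\geq2$, the space
$U'=U\cap w^{-1}U$ has dimension $p-1$, and $U'+wU'\subseteq U$.
Multiplication by the nonconstant $w$ has no eigenvector, so $wU'\neq U'$.
Hence $U'+wU'=U$, and induction applies to $U'$.

It follows that $\spn S$ has a basis $g,gw,\ldots,gw^{n-1}$, so $d=n-1$. Since
$r\geq n-1$, the first assertion follows from (\ref{eq:degree}). Finally, if
$r=n-1$, then all $2^{n-1}$ sign vectors occur.
\end{proof}

The next lemma determines the cuts completely.

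\begin{lemma}
\label{lem:structure}
Every cut has degree one. Moreover, either $r=n-1$, or $r=n\geq3$ and
$\chi_1\cdots\chi_n$ is constant.
\end{lemma}

\begin{proof}
We use induction on $n$. Lemma~\ref{lem:cuts}(c) settles the case $r=n-1$,
which includes $n=2$.

\emph{Rank three.} A set of four elements has three partitions into pairs, so
the remaining case is $r=3$, with $\chi_1\chi_2\chi_3$ constant. The members
satisfy a relation $\sum_{j=1}^4\gamma_jy_j=0$. No $\gamma_j$ is zero, since
any three members are independent by Theorem~\ref{thm:count}. Conjugation
gives $\sum_j\gamma_j^\ast/y_j=0$. In the plane $\sum_j\gamma_jY_j=0$, our
curve therefore lies on the cubic
\[\sum_j\gamma_j^\ast\prod_{l\neq j}Y_l=0.\]
The cubic does not contain the plane, as one sees at a point with $Y_1=0$ and
$Y_2Y_3Y_4\neq0$. Thus $d\leq3$, and every $e_a$ is $1$.

\emph{There is no triangle in rank four.} Suppose that there is one. Its signs
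take only four patterns, so there is a further cut. By
Lemma~\ref{lem:cuts}(a), this cut and two cuts of the triangle identify $S$
with the group $\{\pm1\}^3$. Expand any other $\chi_a$ in the characters of
this group. Its coefficients of degrees zero and one vanish, and those of
degree two lie in $\{0,\pm1\}$. By Parseval's identity, $\chi_a$ is a character
up to sign. The cuts are thus $r$ of the seven points of the Fano plane, and
the triangles are the lines that consist of cuts. We exclude each value of $r$,
using that the cuts of every half have degree one.
\begin{itemize}
\item If $r=4$, the cut outside the triangle is free. This contradicts
Lemma~\ref{lem:cuts}(c).
\item If $r=5$, there are exactly two triangles, say $\{a,b,b'\}$ and
$\{a,c,c'\}$. Lemma~\ref{lem:cuts}(b) gives $e_c=e_a+e_{b'}$ on a half of $b$,
and $e_{b'}=e_a+e_c$ on a half of $c'$. These are incompatible.
\item If $r=6$, let $c$ be a cut of least degree. Let $a$ be the third point on
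the line through $c$ and the missing point, and let $\{a,b,b'\}$ be another
line through $a$. On a half of $a$, Lemma~\ref{lem:cuts}(b) gives
$e_c=e_b+e_{b'}$, contrary to the choice of $c$.
\item If $r=7$, consider the seven members other than $1$ in the
three-dimensional space $(\spn S)/\C$. They give seven distinct points of
$\PP^2$, since any three members are independent. Each of the seven halves
containing $1$ has rank three, and so gives three collinear points. No fourth
point is on their line, since five members have rank four. This realizes the
Fano configuration over $\C$, whereas it exists only in characteristic two.
\end{itemize}

\emph{There is no triangle in rank $n\geq5$.} Suppose that $a,b,c$ form one,
and take a fourth cut $f$. Two cuts lie in at most one triangle. By
Lemma~\ref{lem:cuts}(b), the restrictions of $a,b,c$ to a half of $f$ are
therefore distinct, and they form a triangle there. But that half has rank at
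least four. By induction, its sign vectors form either a full cube or a parity
class in at least four coordinates, and neither has a triangle.

\emph{Completion for $n\geq4$.} As there is no triangle, every half has $r-1$
cuts. By induction, $r\in\{n-1,n\}$, and we may assume that $r=n$. Then
$\chi_1\cdots\chi_n$ is constant on every half. Halves of different cuts
intersect, so it is constant on $S$. The sign vectors thus form a full parity
class.

Let $T^+$ and $T^-$ be the halves of a cut $a$. On each of them, the other
$n-1\geq3$ signs run over a full parity class. We may prescribe any two of
these signs and then change both. By (\ref{eq:divisor}), the divisors of ratios
within either half therefore generate the same group,
\[
\Big\{\sum_{b\neq a}k_b\left(E_b^+-E_b^-\right):
k_b\in\mathbb Z,\ \sum_{b\neq a}k_b\text{ even}\Big\}.
\]
A divisor determines its function up to a constant, so $F_{T^+}=F_{T^-}$. The
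spans of $T^+$ and $T^-$ are hyperplanes in $\spn S$ and share a nonzero
element $g$. Both are contained in $gF_{T^+}$, and hence $F_S=F_{T^+}$.
Lemma~\ref{lem:cuts}(b) now gives $e_b=1$ for all $b\neq a$. Since $a$ was
arbitrary, the proof is complete.
\end{proof}

We can now list the extremal families. For a nonconstant $\xi\in\K$ with
$\xi^\ast=\xi$, and for numbers $\zeta_a$ such that
$\zeta_1,\zeta_1^\ast,\zeta_2,\zeta_2^\ast,\ldots$ are all distinct, let
\[B_a\triangleq\frac{\xi-\zeta_a}{\xi-\zeta_a^\ast}.\]

\begin{theorem}
\label{thm:classification}
Let $S$ be an extremal family of rank $n\geq2$ that contains $1$. Up to
constant factors, its members are given by one of the following.
\begin{enumerate}
\item[(i)] They are the products $\prod_{a\in J}B_a$ over all subsets $J$ of
$\{1,\ldots,n-1\}$.
\item[(ii)] They are the products $\prod_{a\in J}B_a$ over the even-sized
subsets $J$ of $\{1,\ldots,n\}$, where $n\geq3$ and every $\zeta_a$ is purely
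imaginary.
\item[(iii)] They are the functions with divisors
$\sum_{a\in J}(P_a-\bar P_a)$, over the even-sized subsets $J$ of
$\{1,\ldots,n\}$. Here $n\geq3$, the surface $X$ has genus one, the $2n$ points
$P_a,\bar P_a$ are distinct, and all $P_a-\bar P_a$ lie in the same divisor
class of order two.
\end{enumerate}
Conversely, (i) and (ii) always define extremal families of rank $n$, and
(iii) occurs for every $n\geq3$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:structure}, $E_a^+$ is a single point $P_a$, and
$E_a^-=\bar P_a$. The divisors of the members are $\sum_{a\in J}(P_a-\bar P_a)$,
where $J$ is arbitrary if $r=n-1$ and of even size if $r=n$. The divisor
$\sum_a\bar P_a$ has degree $r$ and at least $n$ independent sections. Since
$n>r/2+1$, it is nonspecial by Clifford's theorem. By the Riemann--Roch
theorem, the genus of $X$ is then at most $r+1-n$.

If the genus is one, then $r=n\geq3$. The classes $\delta_a$ of $P_a-\bar P_a$
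are nonzero and satisfy $\delta_a+\delta_b=0$ for $a\neq b$. They are therefore
equal and of order two, which is (iii).

Let the genus be zero. An antiholomorphic involution of the sphere is
M\"obius-conjugate to $z\mapsto z^\ast$ or to $z\mapsto-1/z^\ast$. Thus
$F_S=\C(\xi)$ with $\xi^\ast=\xi$ or $\xi\xi^\ast=-1$, and the latter is
impossible for a function. Put $\zeta_a=\xi(P_a)$, which is finite and nonreal
because $P_a\neq\bar P_a$. If $r=n-1$, we have (i).

If $r=n$, apply a real M\"obius transformation to $\xi$ so that $\zeta_1$ and
$\zeta_2$ become purely imaginary. Fix $c\geq3$. The four members with
$J\subseteq\{1,2,c\}$ are reached by halving $S$ a total of $n-3$ times, so they
have rank three. Hence
\[\gamma_0+\gamma_1B_1B_2+(\gamma_2B_1+\gamma_3B_2)B_c=0\]
as rational functions of $\xi$, with all $\gamma_j\neq0$. At $\xi=\infty$ this
gives $\gamma_0+\gamma_1=-(\gamma_2+\gamma_3)$. At $\xi=0$, where
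$B_1=B_2=-1$, it then gives
\[(\gamma_2+\gamma_3)(1+B_c(0))=0.\]
If $\gamma_2+\gamma_3=0$, then $B_c$ is a multiple of
\[\frac{1-B_1B_2}{B_1-B_2}=\frac{\zeta_1+\zeta_2}{\zeta_2-\zeta_1},\]
which is constant, a contradiction. Therefore $B_c(0)=-1$, so $\zeta_c$ is
purely imaginary. This is (ii).

For the converse, it suffices by Theorem~\ref{thm:count} to check that each
family of $2^{n-1}$ members has rank at most $n$. The products in (i) lie in
the $n$-dimensional space of rational functions of $\xi$ with at most simple
poles at the $n-1$ points $\zeta_a^\ast$ and no other poles. In (ii) the
corresponding space has dimension $n+1$, but every product satisfies the
nontrivial linear condition $f(0)=f(\infty)$.

For (iii), take the Jacobi function $\sn$ of modulus $k\in(0,1)$, with quarter
periods $K$ and $iK'$. Let
\[B(t)\triangleq\sqrt k\,\sn(t+iK'/2).\]
The identity $\sn(z+iK')=1/(k\sn z)$ gives $|B(t)|=1$ for real $t$. Also
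$B(t+2K)=-B(t)$ and $B(t+2iK')=B(t)$, and $B$ has one simple pole modulo $2K$
and $2iK'$. Choose real $\tau_1,\ldots,\tau_n$ that are distinct modulo $2K$.
The products
\[\prod_{a\in J}B(t-\tau_a),\qquad |J|\text{ even},\]
are pairwise nonproportional elliptic functions, with at most simple poles at
$n$ fixed points. Such functions form a space of dimension $n$, which the
products must span. For $n\geq3$ this space generates the field of elliptic
functions, so the genus is one.
\end{proof}

\begin{corollary}
\label{cor:sparse}
Let $\Lambda$ be any set of $n\geq2$ real frequencies. At most $2^{n-1}$ phase
classes in $\spn\{e^{i2\pi\lambda t}:\lambda\in\Lambda\}$ have the same
intensity. Some intensity attains this bound if and only if $\Lambda$ is an
arithmetic progression.
\end{corollary}

\begin{proof}
The bound is Theorem~\ref{thm:count}, and reflecting zeros attains it for a
progression. Conversely, a family with $2^{n-1}$ members spans the space. By
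Lemma~\ref{lem:halves}, the differences of the frequencies are commensurable,
since exponentials with incommensurable frequencies are algebraically
independent. Write $\Lambda=\lambda_0+\Delta\Lambda'$, where $\Lambda'$ is a
set of nonnegative integers that contains $0$ and has greatest common divisor
$1$. Then $F_S=\C(z)$ with $z=e^{i2\pi\Delta t}$, which excludes (iii).

The curve is $z\mapsto(z^j)_{j\in\Lambda'}$. It has degree $\max\Lambda'$, and
the map is injective on $|z|=1$. In case (ii), the points $\xi=0$ and
$\xi=\infty$ would have the same image. Both are fixed by the involution and so
lie on $|z|=1$, which excludes (ii). In case (i) the degree is $n-1$, and
therefore $\Lambda'=\{0,\ldots,n-1\}$.
\end{proof}

\section{On Wronskians}
\label{sec:wronskians}

We turn to the slot energies (\ref{eq:slots}), which are Hermitian forms on
$V$. They are constant on phase classes, so the real differential of $\bm q$
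has rank at most $2n-1$. A point at which the rank is $2n-1$ is called
\emph{regular}.

Write $\Wr(u,v)\triangleq uv'-u'v$. We use the following published result.

\begin{theorem}[Eremenko--Gabrielov; Mukhin--Tarasov--Varchenko]
\label{thm:mtv}
Let $m\geq1$ and $0\leq k\leq m$, and let $t_1,\ldots,t_{2m}$ be distinct real
numbers. Put
\begin{equation}
u(t)=t^k+\sum_{0\leq j<k}\alpha_jt^j,\qquad
v(t)=t^{2m+1-k}+\sum_{\substack{0\leq j\leq2m-k\\ j\neq k}}\beta_jt^j.
\label{eq:cell}
\end{equation}
The $2m$ equations $\Wr(u,v)(t_\ell)=0$ in the $2m$ unknowns $\alpha_j,\beta_j$
have exactly $\binom{2m}k-\binom{2m}{k-1}$ complex solutions. All of them are
real, and the Jacobian is nonsingular at each.
\end{theorem}

\begin{proof}
See~\cite[Corollary~6.3]{mtv} or~\cite[Theorem~1.11]{sottile}, applied to
two-dimensional spaces of polynomials with one Schubert condition at infinity
and a simple condition at each $t_\ell$. By Pieri's rule, the number of
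solutions is the number of standard Young tableaux of shape $(2m-k,k)$.
\end{proof}

The idea is to place the solutions for all $k$ in a single system of Hermitian
equations. Their numbers add up to $\binom{2m}m$.

\begin{lemma}
\label{lem:hermitian}
For every $m\geq1$, there are $2m$ Hermitian forms on $\C^{m+1}$ that have
$\binom{2m}m$ common zeros in $\PP^m$ with nonsingular real Jacobian.
\end{lemma}

\begin{proof}
Fix distinct real numbers $t_1,\ldots,t_{2m}$. For $\varepsilon>0$ and
$\bm z=(z_0,\ldots,z_m)$, let
\[
p(t)\triangleq\sum_{j=0}^mz_j\left(t^j+i\varepsilon^{m+1-j}t^{2m+1-j}\right),
\]
and define the Hermitian forms
\[
H_\ell(\bm z)\triangleq\operatorname{Im}\big(p(t_\ell)^\ast p'(t_\ell)\big)
=\Wr(\operatorname{Re}p,\operatorname{Im}p)(t_\ell),\qquad\ell=1,\ldots,2m.
\]
Fix $k\in\{0,\ldots,m\}$. On the chart $z_k=1$, introduce real coordinates by
\begin{equation}
z_j=\begin{cases}
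\alpha_j+i\varepsilon^{m+1-k}\beta_j,&j<k;\\
\varepsilon^{j-k}\beta_{2m+1-j}+i\varepsilon^{m+1-k}\beta_j,&j>k.
\end{cases}
\label{eq:chart}
\end{equation}
These are exactly the unknowns of (\ref{eq:cell}). Substitution gives
\begin{align*}
\operatorname{Re}p&=u-\sum_{\substack{0\leq j\leq m\\j\neq k}}
\varepsilon^{2m+2-j-k}\beta_jt^{2m+1-j},\\
\varepsilon^{-(m+1-k)}\operatorname{Im}p&=v+\sum_{0\leq j<k}
\varepsilon^{k-j}\alpha_jt^{2m+1-j}.
\end{align*}
Thus $\varepsilon^{-(m+1-k)}H_\ell$ is a polynomial in the coordinates and
$\varepsilon$, and at $\varepsilon=0$ it equals $\Wr(u,v)(t_\ell)$. By
Theorem~\ref{thm:mtv} and the implicit function theorem, the chart contains
$\binom{2m}k-\binom{2m}{k-1}$ distinct nonsingular common zeros for all small
$\varepsilon>0$. Their coordinates $\alpha_j,\beta_j$ converge as
$\varepsilon\to0$.

By (\ref{eq:chart}), these zeros tend to points of $\PP^m$ whose last nonzero
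coordinate is $z_k$. Zeros belonging to different $k$ are therefore distinct
for small $\varepsilon$. Summing over $k$ gives $\binom{2m}m$.
\end{proof}

Part (a) of the next theorem is the usual degree bound. Part (b) shows that it
cannot be improved.

\begin{theorem}
\label{thm:slots}
Let $n\geq2$.
\begin{enumerate}
\item[(a)] Let $V\subset\mathcal L^2[0,1)$ have dimension $n$. If $V$ has no
regular point, then for almost every $y\in V$ infinitely many phase classes
have the slot energies $\bm q(y)$. Otherwise, for almost every $y\in V$ at most
$N_n$ classes do.
\item[(b)] There are an $n$-dimensional space of trigonometric polynomials, an
open ball $\mathcal B\subset\R^{2n-1}$, and $N_n$ disjoint open sets of nonzero
phase classes, each of which is mapped diffeomorphically onto $\mathcal B$ by
$\bm q$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The differential has its largest rank outside a proper real algebraic
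subset. If that rank is less than $2n-1$, the level sets there are manifolds of
dimension at least two, and they contain infinitely many phase classes.

Otherwise, the set $Z$ of points that are not regular is real algebraic of
dimension at most $2n-1$. It is a union of phase classes, so the semialgebraic
set $\bm q(Z)$ has dimension at most $2n-2$. Off $Z$ the level sets have
dimension one. Hence $\bm q^{-1}(\bm q(Z))$ has dimension at most $2n-1$, and
so has measure zero. Take $y$ outside this set. Every waveform with the slot
energies of $y$ is then regular.

In coordinates, write $q_\ell=\bm z^\dagger A_\ell\bm z$, and identify a phase
class with the matrix $\bm z\bm z^\dagger$. The classes in question lie in the
intersection of the affine space
$\{M:\operatorname{tr}(A_\ell M)=q_\ell(y)\text{ for all }\ell\}$ with the
variety $\Sigma$ of complex $n\times n$ matrices of rank at most one. This
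variety has dimension $2n-1$ and degree $N_n$. Its tangent space at
$\bm z\bm z^\dagger$ is the complexification of
\[\{\bm h\bm z^\dagger+\bm z\bm h^\dagger:\bm h\in\C^n\}.\]
On this real space the map $M\mapsto(\operatorname{tr}(A_\ell M))_\ell$ is
real-valued, and it is injective by regularity. It is therefore injective on
the complexification. So each class is an isolated point of the complex
intersection, and B\'ezout's inequality~\cite{heintz} allows at most
$\deg\Sigma=N_n$ such points.

(b) Take the forms of Lemma~\ref{lem:hermitian} with $m=n-1$. Put
$Q_0=\|\bm z\|^2$ and $Q_\ell=c\|\bm z\|^2+H_\ell$, with $c$ so large that
every $Q_\ell$ is positive definite. Normalizing the common zeros gives $N_n$
phase classes at which $(Q_0,\ldots,Q_{2m})=(1,c,\ldots,c)$. At each of them
the differential has rank $2m+1$. Indeed, the $H_\ell$ have independent
differentials that vanish in the radial direction, while the differential of
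$Q_0$ does not vanish in that direction.

Write $Q_\ell=\sum_{j=1}^n|L_{\ell j}(\bm z)|^2$ with complex linear forms
$L_{\ell j}$. Choose orthonormal functions $\eta_{\ell1},\ldots,\eta_{\ell n}$
supported in slot $\ell$, and define $\psi_0,\ldots,\psi_m$ by
\[\sum_{j=0}^mz_j\psi_j=\sum_{\ell,j}L_{\ell j}(\bm z)\,\eta_{\ell j}.\]
This waveform has slot energies $Q_\ell(\bm z)$. Now approximate the $\psi_j$
in $\mathcal L^2$ by trigonometric polynomials. The forms change by arbitrarily
little. They remain positive definite, so the new functions are linearly
independent. By the implicit function theorem, $N_n$ distinct regular classes
still have the slot energies $(1,c,\ldots,c)$. The nonzero phase classes form a
manifold of dimension $2n-1$, so the inverse function theorem supplies
$\mathcal B$ and the open sets.
\end{proof}

\section{Capacity Relative to Coherent Detection}
\label{sec:capacity}

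We first extend the one-bit gap to every analytic space.

\begin{theorem}
\label{thm:sld}
Let $V$ be analytic of dimension $n\geq2$. Every channel with output in $V$
satisfies
\begin{equation}
C_{\rm ph}-\frac{n-1}n\leq C_{\rm sld}\leq C_{\rm ph}.
\label{eq:onebit}
\end{equation}
Some channel of finite capacity attains the lower bound if and only if $V$ is
spanned by an extremal family.

Suppose further that $y=g+w$, where $w$ is circular white Gaussian noise in $V$
of variance $\sigma^2>0$ per dimension, independent of $(x,g)$. If
$\mathbb E\|g\|^2\leq n\rho\sigma^2$ for every admissible input distribution,
then
\begin{equation}
C_{\rm coh}-1-\frac{4+\log(1+n+2n\rho)}{2n}\leq C_{\rm sld}\leq C_{\rm coh}.
\label{eq:coherent}
\end{equation}
\end{theorem}

\begin{proof}
List the phase classes of intensity $s$ in the lexicographic order of the real
coordinates of their matrices $\bm z\bm z^\dagger$. Let $j$ be the position of
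$[y]$ in the list; it is a semialgebraic, hence measurable, function of $[y]$.
The pair $(s,j)$ determines $[y]$, and $j\leq2^{n-1}$ by
Theorem~\ref{thm:count}. Thus
\begin{equation}
I(x;s)\leq I(x;[y])=I(x;s)+I(x;j\mid s)\leq I(x;s)+n-1.
\label{eq:chain}
\end{equation}
Taking suprema proves (\ref{eq:onebit}).

If $V$ is spanned by an extremal family, use that family as the input alphabet
of a noiseless channel. Then $C_{\rm ph}=(n-1)/n$ and $C_{\rm sld}=0$.
Otherwise $j\leq2^{n-1}-1$, and the loss is at most $\log(2^{n-1}-1)/n$.

For (\ref{eq:coherent}), we must also bound
\[I(x;y\mid[y])\leq I(x,g;y\mid[y]).\]
Given $(x,g,[y])$, the output lies on a circle. With respect to the uniform
distribution there, its density is proportional to $e^{\kappa\cos\theta}$,
where $\kappa=2|\langle y,g\rangle|/\sigma^2$ and $\theta$ is measured from a
suitable origin. Using $1-\cos\theta\leq\theta^2/2$ on
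$|\theta|\leq(1+\kappa)^{-1/2}$, we get
\[
\frac1{2\pi}\int_{-\pi}^\pi e^{-\kappa(1-\cos\theta)}\,d\theta
\geq\frac{e^{-1/2}}{\pi\sqrt{1+\kappa}}.
\]
The density is therefore at most $8\sqrt{1+\kappa}$. The conditional mutual
information is at most the expected divergence from the uniform distribution,
and
\[\mathbb E\kappa\leq\frac{\mathbb E\|g\|^2+\mathbb E\|y\|^2}{\sigma^2}
\leq n+2n\rho.\]
By Jensen's inequality,
\[I(x;y\mid[y])\leq3+\tfrac12\log(1+n+2n\rho).\]
Combining this with (\ref{eq:chain}) and $I(x;y)=I(x;[y])+I(x;y\mid[y])$ proves
the lower bound. The upper bound is the data-processing inequality.
\end{proof}

Now take any orthonormal sequence of analytic functions, and let $V$ be the
span of its first $n$ terms. Suppose that the hypotheses of (\ref{eq:coherent})
hold with $\rho$ bounded, and that both capacities converge as $n\to\infty$.
Their limits then satisfy
\[C_{\rm coh}-1\leq C_{\rm sld}\leq C_{\rm coh},\]
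which is the bound stated in~\cite{tasbihi} for the Fourier basis.

For the integrate-and-dump receiver, the sharp gap is asymptotically twice as
large.

\begin{theorem}
\label{thm:id}
Let $V\subset\mathcal L^2[0,1)$ have dimension $n\geq2$. Suppose that for almost
every $y\in V$ only finitely many phase classes have the slot energies
$\bm q(y)$. Suppose also that the channel output has a density on $V$ for every
input. Then
\begin{equation}
C_{\rm ph}-\frac{\log N_n}n\leq C_{\rm id}\leq C_{\rm ph}.
\label{eq:twobits}
\end{equation}
For every $n\geq2$, there are a space of trigonometric polynomials and a
channel that satisfy these hypotheses and have
\[
C_{\rm id}=0,\qquad
C_{\rm coh}=C_{\rm ph}=\frac{\log N_n}n=2-O\!\left(\frac{\log n}n\right).
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:slots}(a), with probability one at most $N_n$ phase classes
have the observed slot energies. The argument of (\ref{eq:chain}) then gives
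(\ref{eq:twobits}).

For the example, take the space of Theorem~\ref{thm:slots}(b). It has regular
points, so it satisfies the finiteness hypothesis by
Theorem~\ref{thm:slots}(a). Let the input alphabet be $\{1,\ldots,N_n\}$. On
input $x$, the channel draws a uniform point of $\mathcal B$, finds the phase
class above it in the $x$th open set, and outputs a uniform element of that
class. The output has a density. Its phase class determines $x$, while its slot
energies are independent of $x$. The asymptotic value follows from Stirling's
formula.
\end{proof}

\section{Discussion}
\label{sec:discussion}

The proof of Theorem~\ref{thm:count} uses only that the waveforms lie in a
complex algebra of functions that is closed under conjugation and has no zero
divisors. The time interval may therefore be replaced by any connected open
subset of $\R^D$. For instance, among the complex signals supported on any
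given $n$ points of $\R^D$, at most $2^{n-1}$ phase classes have the same
Fourier magnitude.

Some hypothesis of this kind is necessary. Smooth pulses with disjoint supports
can be rotated independently without changing the intensity. Nor is it enough
that an intensity have finitely many phase classes. Consider the step functions
whose fourteen values are a vector in $\C^7$ followed by its unitary discrete
Fourier transform. They form a space of dimension seven, and by the enumeration
of biunimodular sequences reported in~\cite{haagerup}, exactly $532>2^6$ phase
classes have intensity one.

Finally, the sharpness statements are worst-case statements. The channels that
attain (\ref{eq:onebit}) and (\ref{eq:twobits}) are built for that purpose, and
we have not determined the loss of any particular Gaussian channel. The model
also places the projection onto $V$, and all noise, before the detector. Noise
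after the detector would call for a count of waveforms whose intensities are
merely close, which the present arguments do not provide.

\end{document}
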